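\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Identity}{\mathrm I}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bA}{\bm A}
\newcommand{\uS}{\underline{S}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{In High-Dimensional Ridge Regression, the Bias Due to Ignorability is a Ratio of Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  When an exposure effect is estimated with a ridge prior on the coefficients
  of many confounders, part of the confounding is attributed to the exposure.
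  \citet{linero2021} found the limiting bias when the number of confounders is
  proportional to the sample size, and sketched a proof based on trace
  calculations for random matrices. We give a short and complete proof under
  the same assumptions. A change of coordinates turns the Bayes estimator into
  the least squares slope of independent normal pairs, and the Cauchy--Schwarz
  inequality then shows that its error is close to a multiple of a ratio of
  variances. The argument holds for every design matrix, has explicit
  constants, and shows that the estimation error itself, and not only its
  mean, converges to Linero's formula.
\end{abstract}

\section{Introduction}

Observational studies often record so many confounders that the outcome
regression must be regularized. The usual Bayesian choice is a shrinkage prior
which is independent of the prior for the exposure model. If there is no
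unmeasured confounding, this makes the exposure model \emph{ignorable}
\citep{rubin1976}: it drops out of the posterior of the exposure effect. The
resulting estimate can be badly biased, a phenomenon which \citet{hahn2018}
call regularization-induced confounding \citep[see][Proposition~1, for the
exact bias given the design and the coefficients]{ditraglia2025}.

This paper concerns the main theorem of \citet[Theorem~1]{linero2021}, which
gives the limit of this bias for ridge regression under a random effects model.
The proof sketched there inverts a block matrix and replaces the exposure
coefficients by their conditional mean, which produces a ratio of quadratic
forms involving two resolvents. It bounds the ratio by two matrix inequalities,
evaluates the means of the two forms by a recursion for traces, and converts the
answer from one Stieltjes transform to its companion. That the two forms
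converge, almost surely and in mean, is assumed rather than proved. We know of
no other proof.\footnote{Our references and comparisons are to the 2021 arXiv
version. We have not seen the supplement to the 2024 journal version.}

None of these steps is needed. Our proof consists of three observations.
\begin{enumerate}[leftmargin=*]
\item
  Once the nuisance coefficients are integrated out, a change of coordinates
  makes the Bayes estimator a least squares slope. Given the design, the
  transformed observations are independent, and the variances of the
  transformed exposures lie between two positive constants which are free of
  the design.
\item
  If we subtract the right constant from the slope \emph{before} taking any
  limit, its numerator becomes a sum of independent terms with total mean zero.
  The bias formula is the solution of this one linear equation.
\item
  The denominator is at least a constant times a chi-squared variable. The
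  Cauchy--Schwarz inequality therefore gives integrability, convergence of the
  mean, and a rate in a single step.
\end{enumerate}

\begin{remark}
  The formula is Linero's, and the tools are classical. Rotating by the
  eigenvectors of a random effects covariance is routine for linear mixed models
  \citep{kang2008,pirinen2013}, and the centering in the second observation is
  the usual treatment of ratio estimators in survey sampling
  \citep{cochran1977}. The closest calculations we know come from spatial
  statistics. \citet[Section~2.3]{paciorek2010} finds the conditional bias of
  generalized least squares in a similar Gaussian model and averages it by
  simulation, and \citet[Corollary~1]{dupont2023} write this bias in an
  eigenbasis for a fixed exposure and confounder. Our contribution is to combine
  these tools into Proposition~\ref{prop:finite}, from which the theorem follows
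  in a few lines.
\end{remark}

\subsection{Notation}

For $i = 1,\ldots,N$ we observe confounders $X_i \in \Reals^P$, an exposure
$A_i \in \Reals$, and an outcome $Y_i \in \Reals$. These are collected in the
$N \times P$ matrix $\bX$ and the column vectors $\bA$ and $\bY$. The
$N \times N$ matrix $\uS = \bX\bX^\top / N$ has eigenvalues
$s_1,\ldots,s_N \ge 0$, and $\widehat F = N^{-1}\sum_i \delta_{s_i}$ is their
empirical distribution. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{The Ridge Regression Problem}

The analyst fixes $\lambda > 0$ and fits the model
\begin{align}
  \label{eq:fitted}
  [\bY \mid \bA, \bX, \gamma, \beta] \sim \Normal(\gamma \bA + \bX\beta, \Identity),
  \qquad
  \beta \sim \Normal\{0, (N\lambda)^{-1} \Identity\},
  \qquad
  \pi(\gamma) \propto 1.
\end{align}
The parameters of the exposure model are a-priori independent of
$(\gamma,\beta)$, which is Linero's ignorability condition IG.2. The posterior
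of $\gamma$ is therefore determined by \eqref{eq:fitted} alone, and we write
$\widetilde\gamma$ for its mean. We state our results about $\widetilde\gamma$
in Section~\ref{sec:bias} and prove them in the Supplementary Material, which
follows the references.

\section{The Bias of the Ridge Estimator}
\label{sec:bias}

We evaluate $\widetilde\gamma$ under Linero's random effects model (REM), which
has fixed parameters $\gamma_0, \omega_0 \in \Reals$ and $\tau^2 > 0$. In the
following, $\bX$, $\phi$, $b$, $\nu$, and $\epsilon$ are mutually independent.
\begin{enumerate}[label={REM.\arabic*},leftmargin=*]
\item The exposure coefficients are $\phi \sim \Normal(0, \tau^2 P^{-1} \Identity)$.
\item The outcome coefficients are $\beta = \omega_0 \phi + b$, where
  $b \sim \Normal(0, \tau^2 P^{-1} \Identity)$.
\item The data are $\bA = \bX\phi + \nu$ and
  $\bY = \gamma_0 \bA + \bX\beta + \epsilon$, where
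  $\nu, \epsilon \sim \Normal(0,\Identity)$.
\end{enumerate}
All expectations and variances are under REM unless we refer to the fitted
model or its posterior.

\subsection{A Bound for Every Design}

Put $\eta_N = P / (N\tau^2)$ and define
\begin{align}
  \label{eq:BN}
  p_i = \frac{s_i}{s_i + \lambda},
  \qquad
  q_i = \frac{\eta_N}{s_i + \lambda},
  \qquad
  B_N = \omega_0 \, \frac{\sum_{i=1}^N p_i}{\sum_{i=1}^N (p_i + q_i)}.
\end{align}
In the coordinates where $\widetilde\gamma$ is a least squares slope, the $i$th
exposure has variance $p_i + q_i$, with $p_i$ coming from the confounders and
$q_i$ from noise. Thus $B_N$ is $\omega_0$ times the confounded share of the
exposure variance, as in the textbook formula for omitted variable bias. Our
first result says that the error of $\widetilde\gamma$ is close to $B_N$.

\begin{proposition}
  \label{prop:finite}
  Under REM, for every $N \ge 5$, every $P \ge 1$, and every value of $\bX$,
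  \begin{align*}
    \E\big(|\widetilde\gamma - \gamma_0 - B_N| \,\big|\, \bX\big)
    \le
    \max\left(\frac{\eta_N}{\lambda}, \frac{\lambda}{\eta_N}\right)
    \sqrt{\frac{3 \, (1 + \omega_0^2) \, N}{(N-2)(N-4)}}.
  \end{align*}
\end{proposition}

The order $N^{-1/2}$ cannot be improved: when $\bX = 0$ we have $B_N = 0$ and
$\sqrt N (\widetilde\gamma - \gamma_0) = \sqrt N \, \nu^\top\epsilon / \|\nu\|^2$,
which has a $t_N$ distribution.

\subsection{The High-Dimensional Limit}

To pass to the limit we add Linero's high-dimensional asymptotics (HDA).
\begin{enumerate}[label={HDA.\arabic*},leftmargin=*]
\item The rows of $\bX$ are independent $\Normal(0,\Sigma)$ vectors.
\item The dimension grows with $N$ so that $P / N \to r \in (0,\infty)$.
\item The empirical distribution of the eigenvalues of $\Sigma$ converges weakly
  to a probability distribution on $[0,\infty)$.
\end{enumerate}
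Under HDA there is a non-random probability distribution $F$ on $[0,\infty)$
such that
\begin{align}
  \label{eq:F}
  \int g \ d\widehat F \to \int g \ dF
  \quad \text{in probability, for every bounded continuous $g$}
\end{align}
\citep{marchenko1967,silverstein1995}. This limit is how \citet{linero2021}
defines $F$, so it is needed even to state the theorem. We use nothing else from
random matrix theory.

\begin{theorem}
  \label{thm:ridge}
  Assume HDA and REM, let $\eta = r / \tau^2$, and let
  $v(z) = \int (x - z)^{-1} \, F(dx)$. Then, for every $\lambda > 0$,
  \begin{align}
    \label{eq:bias}
    \lim_{N,P\to\infty} \E(\widetilde\gamma - \gamma_0)
    =
    \frac{\omega_0 \int x / (x + \lambda) \ F(dx)}{\int (x + \eta) / (x + \lambda) \ F(dx)}
    =
    \omega_0 \, \frac{1 - \lambda \, v(-\lambda)}{1 - (\lambda - \eta) \, v(-\lambda)}.
  \end{align}
  Moreover, $\E|\widetilde\gamma - \gamma_0 - B| \to 0$, where $B$ denotes this
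  limit.
\end{theorem}

Equation~\eqref{eq:bias} is Theorem~1 of \citet{linero2021}, and the last
assertion strengthens it. We place no bound on the eigenvalues of $\Sigma$ and
no moment condition on their limiting distribution, and we need not distinguish
between $r < 1$, $r = 1$, and $r > 1$.

\section{Discussion}

The proof is short because the factor $(s_i + \lambda)^{-1}$ supplied by the
ridge prior cancels the growth of the exposure variance in $s_i$. After this
cancellation the design affects the value of $B_N$ but not our bound on the
fluctuations around it. In particular, HDA.1 and HDA.3 are used only through
\eqref{eq:F}, so Theorem~\ref{thm:ridge} holds for any sequence of designs,
random or not, which satisfies HDA.2 and \eqref{eq:F}. We do rely on the
normality in REM, which makes the rotated coordinates independent.

The last assertion of Theorem~\ref{thm:ridge} also sharpens Linero's warning
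about ignorability. The posterior of $\gamma$ is normal with mean
$\widetilde\gamma$, and by \eqref{eq:posterior} and \eqref{eq:denominator} its
variance tends to zero in probability. If $\omega_0 \ne 0$ and
$F \ne \delta_0$, the posterior therefore concentrates at
$\gamma_0 + B \ne \gamma_0$, and the coverage of a central credible interval of
any fixed level tends to zero.

\section*{Supplementary Material}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Proposition~\ref{prop:finite}}

We condition on $\bX$ throughout. Write $\uS = U \diag(s_i) \, U^\top$ with $U$
orthogonal, and set
\begin{align*}
  T = \diag(\sqrt{q_i}) \, U^\top,
  \qquad
  W = T\bA,
  \qquad
  R = T\bY - (\gamma_0 + B_N) \, W.
\end{align*}

\paragraph{The estimator is a slope.}
Integrating $\beta$ out of the fitted model \eqref{eq:fitted} gives
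$\bY \sim \Normal(\gamma\bA, \Identity + \uS / \lambda)$, or equivalently
$T\bY \sim \Normal\{\gamma W, (\eta_N / \lambda) \Identity\}$. This is a
regression through the origin, and $W \ne 0$ almost surely, so the flat prior
gives
\begin{align}
  \label{eq:posterior}
  [\gamma \mid \bY, \bA, \bX] \sim
  \Normal\left(\frac{W^\top T\bY}{\|W\|^2}, \frac{\eta_N}{\lambda \|W\|^2}\right),
  \qquad \text{and hence} \qquad
  \widetilde\gamma - \gamma_0 - B_N = \frac{W^\top R}{\|W\|^2}.
\end{align}

\paragraph{The numerator.}
Under REM,
\begin{align*}
  W = T\bX\phi + T\nu,
  \qquad
  R = (\omega_0 - B_N) \, T\bX\phi - B_N \, T\nu + T\bX b + T\epsilon.
\end{align*}
The four vectors $T\bX\phi$, $T\bX b$, $T\nu$, $T\epsilon$ are independent and
normal with mean zero. The first two have covariance
$T \uS T^\top / \eta_N = \diag(p_i)$, and the last two have covariance
$TT^\top = \diag(q_i)$. The pairs $(W_i, R_i)$ are therefore independent and
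normal with mean zero, and
\begin{align*}
  \E(W_i^2) &= p_i + q_i, \\
  \E(W_i R_i) &= \omega_0 \, p_i - B_N \, (p_i + q_i), \\
  \E(R_i^2) &= \{1 + (\omega_0 - B_N)^2\} \, p_i + (1 + B_N^2) \, q_i
    \le (1 + \omega_0^2)(p_i + q_i),
\end{align*}
where the inequality holds because $B_N$ lies between $0$ and $\omega_0$. Also,
$p_i + q_i = (s_i + \eta_N) / (s_i + \lambda)$ lies between
$m = \min(1, \eta_N / \lambda)$ and $M = \max(1, \eta_N / \lambda)$. By the
definition \eqref{eq:BN} of $B_N$, the means $\E(W_i R_i)$ sum to zero. Since a
centered normal variable with variance $\sigma^2$ has fourth moment
$3\sigma^4$, it follows that
\begin{align}
  \label{eq:numerator}
  \E\{(W^\top R)^2\}
  = \sum_{i=1}^N \Var(W_i R_i)
  \le \sum_{i=1}^N \sqrt{\E(W_i^4) \, \E(R_i^4)}
  \le 3 \, (1 + \omega_0^2) \, M^2 N.
\end{align}

\paragraph{The denominator.}
The variable $Q = \sum_i W_i^2 / (p_i + q_i)$ has a $\chi^2_N$ distribution, and
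$\|W\|^2 \ge m \, Q$. For $N \ge 5$ we therefore have
\begin{align}
  \label{eq:denominator}
  \E(\|W\|^{-4})
  \le \frac{\E(Q^{-2})}{m^2}
  = \frac{\Gamma(N/2 - 2)}{4 \, m^2 \, \Gamma(N/2)}
  = \frac{1}{m^2 (N-2)(N-4)}.
\end{align}
Applying the Cauchy--Schwarz inequality to the ratio in \eqref{eq:posterior},
and then \eqref{eq:numerator} and \eqref{eq:denominator},
\begin{align*}
  \E|\widetilde\gamma - \gamma_0 - B_N|
  \le \sqrt{\E\{(W^\top R)^2\} \, \E(\|W\|^{-4})}
  \le \frac{M}{m} \sqrt{\frac{3 \, (1 + \omega_0^2) \, N}{(N-2)(N-4)}}.
\end{align*}
This is the claim, as $M / m = \max(\eta_N / \lambda, \lambda / \eta_N)$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}

The functions $x / (x + \lambda)$ and $1 / (x + \lambda)$ are bounded and
continuous on $[0,\infty)$, and $\eta_N \to \eta > 0$. By \eqref{eq:F},
\begin{align*}
  \frac1N \sum_{i=1}^N p_i \to \int \frac{x \, F(dx)}{x + \lambda} = 1 - \lambda \, v(-\lambda),
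  \qquad
  \frac1N \sum_{i=1}^N q_i \to \int \frac{\eta \, F(dx)}{x + \lambda} = \eta \, v(-\lambda) > 0
\end{align*}
in probability. Hence the two ratios in \eqref{eq:bias} have a common value $B$,
and $B_N \to B$ in probability. As $|B_N| \le |\omega_0|$, bounded convergence
gives $\E|B_N - B| \to 0$. The bound in Proposition~\ref{prop:finite} is free of
$\bX$ and tends to zero, so
\begin{align*}
  |\E(\widetilde\gamma - \gamma_0) - B|
  \le \E|\widetilde\gamma - \gamma_0 - B|
  \le \E|\widetilde\gamma - \gamma_0 - B_N| + \E|B_N - B|
  \to 0.
\end{align*}
This proves both assertions. \qed

\end{document}
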